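# Spectral Rearrangements and the Causal Quadratic Rate-Distortion Function for Gaussian Stationary Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under mean squared error, Shannon's rate-distortion function (RDF) of a Gaussian stationary source depends on the values of the power spectral density (PSD), but not on the frequencies at which they occur. We ask how far this remains true of the information-theoretic causal RDF $R_c^{it}(D)$, for sources with finite differential entropy rate. We show that the measure-preserving maps of the frequency axis that preserve $R_c^{it}$ for all such sources are exactly the all-pass warpings. Every other such map strictly lowers the causal RDF of a non-white first-order Gauss-Markov source, with or without added white noise, at every distortion below the source variance. These sources therefore have the largest causal RDF among all Gaussian stationary sources with the same Shannon RDF.

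For PSDs bounded above and away from zero, Shannon's RDF determines $R_c^{it}$ if and only if the PSD takes at most two values. With three values, one arrangement can have a rate loss arbitrarily close to zero at all distortions, while another has a loss arbitrarily close to $0.5$ bits/sample at some distortion. Finally, in the same class of PSDs, suppose the phase of the minimum-phase factor of the low-pass arrangement stays within $\pm\pi$. Then each arrangement that is not one of its warpings has a strictly smaller causal RDF at all sufficiently small distortions. For Hölder continuous, strictly monotone PSDs, this phase condition is also necessary.

## I. Introduction

A source code is causal if each reconstructed sample depends only on present and past source samples [2]. Every zero-delay code has this property, so the limits of causal coding apply to real-time communication and to coding inside feedback loops. The basic lower bound on the rate of such codes is the information-theoretic causal RDF $R_c^{it}(D)$. For Gaussian stationary sources and mean squared error (MSE), it approaches Shannon's RDF $R(D)$ as $D\to0$ [3], and it never exceeds $R(D)$ by more than $0.5$ bits/sample [4].

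Derpich and Østergaard [1] found $R_c^{it}(D)$ for first-order Gauss-Markov sources. For general PSDs they gave three closed-form bounds on the rate loss $R_c^{it}(D)-R(D)$. They also introduced a stationary version $\overline{R_c^{it}}(D)$, computed it by convex filter design, and showed that dithered quantizers come within about $0.254$ bits/sample of it. Later work gave a semidefinite program for state-space sources [5] and identified the stationary version with the causal RDF for Markov sources [6].

The function $R(D)$ and all three closed-form bounds of [1] are unchanged when the frequency bands of the source are shuffled. A causal filter has no such symmetry, because its phase at each frequency depends on its gain at all the others. This raises a question which, to our knowledge, has not been studied: *how does the causal RDF vary among sources that have the same Shannon RDF?*

For sources with finite differential entropy rate, we obtain four answers.

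1. The measure-preserving maps of the frequency axis that always preserve $R_c^{it}$ are exactly the all-pass warpings (Theorem 1 and Corollary 1).
2. A first-order Gauss-Markov source, with or without added white noise, maximizes $R_c^{it}(D)$ among its rearrangements. At each distortion below the source variance it is the only maximizer, up to warping (Theorem 2).
3. For PSDs with bounded logarithm, the low-pass arrangement is the hardest at high resolution if its minimum phase stays within $\pm\pi$. For Hölder continuous, strictly monotone PSDs, it is not the hardest otherwise (Theorem 3).
4. For PSDs with bounded logarithm, the arrangement is irrelevant exactly when there are at most two levels (Theorem 4). Three levels already allow a difference arbitrarily close to the full half bit (Theorem 5).

Several of our tools come from other subjects. All-pass frequency transformations are classical in filter design [8], and Mullis and Roberts [9] showed that they preserve the second-order modes of a filter. The two-level case parallels the Stein-Weiss theorem on conjugates of indicator functions [10]. Lemma 2 extends the formula for causal filtering in white noise [11], [12]. Our symmetrization lemma follows the method of Baernstein [13], [14], and its extremal domain is the one used by Gross [15]. The exchange arguments for Theorems 3 and 4 were suggested by the stop-go principle of optimal Skorokhod embedding [16].

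Section II gives the definitions and a variational formula. Sections III to VI present the results in the order above. Section VII contains examples and Section VIII concludes. The longer proofs occupy Sections IX to XIV, and three auxiliary lemmas are in the Appendix.

### Notation

Random variables are written in upright type. Rates are in nats unless bits are mentioned. The variable $z$ is the unit *delay*, so causal filters are analytic in the unit disc. For a function on the unit circle, $\int f$ means $\frac1{2\pi}\int_{-\pi}^{\pi}f(e^{j\omega})\,d\omega$, and $\|f\|^2=\int|f|^2$. A bar denotes complex conjugation, $\tilde u$ is the conjugate function (Hilbert transform) of $u$, and $t^+=\max\{t,0\}$.

All filters have real impulse responses. We write $\mathcal H^2$ for the causal square-integrable frequency responses, $\mathcal H^2_\perp$ for the strictly anticausal ones, and $[\,\cdot\,]_+$ for the projection onto $\mathcal H^2$. A causal $f$ is *inner* (all-pass) if $|f|=1$ a.e., and *outer* (minimum-phase) if $\ln|f(0)|=\int\ln|f|$. Outer filters are normalized by $f(0)>0$, and their phase is $\arg f=\operatorname{Im}\ln f$. Every non-zero $f\in\mathcal H^2$ has $\ln|f|$ integrable and is the product of an inner and an outer function [19].

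## II. Preliminaries

The source $\{\mathrm x(k)\}$ is two-sided, zero-mean, Gaussian and stationary, with PSD $S$ and variance $\sigma_{\mathrm x}^2=\int S$. **Throughout, $\ln S$ is assumed integrable.** Then $\mathrm x=H\mathrm e$, where $H$ is outer, $|H|^2=S$, and $\mathrm e$ is the unit-variance innovation process.

**Definition 1 ([1]).** The causal RDF $R_c^{it}(S,D)$ is the infimum of $\limsup_k\frac1kI(\mathrm x_1^k;\mathrm y_1^k)$ over all processes $\mathrm y$ that satisfy $\limsup_k\frac1k\mathrm E\|\mathrm x_1^k-\mathrm y_1^k\|^2\le D$ and the Markov chains

$$\mathrm x_{k+1}^\infty\to\mathrm x_{-\infty}^k\to\mathrm y_1^k,\qquad k\ge1.\tag{1}$$

Requiring also that $\mathrm y$ be jointly stationary with $\mathrm x$ gives $\overline{R_c^{it}}(S,D)$.

**Definition 2.** A PSD is a *rearrangement* of $S$ if it has the same distribution as $S$ when $\omega$ is uniform. The *low-pass* rearrangement $S^*$ is the one that is non-increasing on $[0,\pi]$.

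For $\theta>0$, put

$$\psi_\theta(s)=\min\{s,\theta\}+\theta\Big(\ln\frac s\theta\Big)^+,\qquad \eta_\theta(g)=\inf_{U>0}\Big\{U+\theta\ln\Big(1+\frac gU\Big)\Big\}.$$

Reverse water-filling [7] can then be written as

$$R(D)=\sup_{\theta>0}\frac{\int\psi_\theta(S)-D}{2\theta},\tag{2}$$

where $\theta$ is a maximizer for $D=\int\min\{S,\theta\}$. The second derivative of $\int\psi_\theta(S)$ with respect to $\theta$ is $-\theta^{-1}\int\mathbf 1_{\{S>\theta\}}$, for almost every $\theta$. Hence two sources have the same Shannon RDF if and only if their PSDs are rearrangements of each other.

We need a causal counterpart of (2). For $G\in\mathcal H^2$ and $Q\in\mathcal H^2_\perp$, define

$$\mathcal P_\theta(G)=\int\big(|H-G|^2+\eta_\theta(|G|^2)\big),\qquad \mathcal D_\theta(Q)=\int\big(\psi_\theta(|H+Q|^2)-|Q|^2\big).$$

**Lemma 1.** *For every $\theta>0$, $\min_G\mathcal P_\theta(G)=\max_Q\mathcal D_\theta(Q)$. Call this value $\Lambda_\theta(S)$.*

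*i) If $Q$ is a maximizer and $Z=H+Q$, then $G=(1-\theta/|Z|^2)^+Z$ is a minimizer, and*

$$\Lambda_\theta(S)=\sigma_{\mathrm x}^2-\int\big(|Z|^2-\psi_\theta(|Z|^2)\big).\tag{3}$$

*ii) For every $D>0$,*

$$R_c^{it}(S,D)=\overline{R_c^{it}}(S,D)=\sup_{\theta>0}\frac{\Lambda_\theta(S)-D}{2\theta},\tag{4}$$

*and the last fraction is concave in $1/\theta$.*

*iii) If $0<D<\sigma_{\mathrm x}^2$, the supremum is attained at some $\theta$ with $\Lambda_\theta(S)<\sigma_{\mathrm x}^2$.*

The minimization is a Lagrangian form of the filter design problem of [1]. The maximization is a dual of the information-relaxation type [17]; a related Hardy-space duality appears in feedback capacity [18]. We use Lemma 1 only as a tool, and prove it in Section IX.

## III. Invariance Under All-Pass Warping

**Definition 3.** A *warping* is an inner filter $\Theta$ with $\Theta(0)=0$. The PSD $S\circ\Theta$ is called a warping of $S$.

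Examples are $-z$, $z^n$, and $z$ times any stable rational all-pass filter. Since $\int\Theta^n=0$ for every integer $n\ne0$, a warping preserves the uniform measure on the circle. Thus $S\circ\Theta$ is a rearrangement of $S$.

**Theorem 1.** *For every warping $\Theta$ and every $D>0$, $R_c^{it}(S\circ\Theta,D)=R_c^{it}(S,D)$.*

*Proof.* The map $f\mapsto f\circ\Theta$ preserves joint distributions and sends $z^n$ to $\Theta^n$. It therefore maps each of $\mathcal H^2$ and $\mathcal H^2_\perp$ into itself. Also $\int\ln|H\circ\Theta|=\ln H(0)$, so $H\circ\Theta$ is the outer factor of $S\circ\Theta$.

Composing an optimal $G$ with $\Theta$ gives $\Lambda_\theta(S\circ\Theta)\le\Lambda_\theta(S)$. Composing an optimal $Q$ with $\Theta$ gives the reverse inequality. Now apply (4). ∎

## IV. Extremality of First-Order Gauss-Markov Sources

We next show that there are no other symmetries. The argument uses a test channel that observes $\kappa(\mathrm x-\gamma\mathrm e)$ in unit-variance white noise and then applies a causal filter.

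**Lemma 2.** *Let $\kappa>0$, $\gamma\in\mathbb R$ and $V=\kappa(H-\gamma)$. Let $\Phi$ be outer with $|\Phi|^2=1+|V|^2$, and put*

$$r=\tfrac12\int\ln(1+|V|^2),\qquad \tau=1-\kappa\gamma V(0),\qquad C=\big[H\bar V/\bar\Phi\big]_+ .$$

*Then $C=(\Phi-\tau e^{-r})/\kappa$, and for every $\theta>0$,*

$$\Lambda_\theta(S)\le\sigma_{\mathrm x}^2-\|C\|^2+2\theta r=\gamma^2+\frac{1-\tau^2e^{-2r}}{\kappa^2}+2\theta r.\tag{5}$$

*Proof.* Write $H=V/\kappa+\gamma$ and $|V|^2/\bar\Phi=\Phi-1/\bar\Phi$. The functions $1/\Phi$ and $V/\Phi$ are causal and bounded, and $\Phi(0)=e^r$. This gives the formula for $C$. Expanding $\|C\|^2$ with $\|\Phi\|^2=1+\|V\|^2$ gives the equality in (5).

For the inequality, take $G=CV/\Phi$ and bound $\eta_\theta(|G|^2)$ by choosing $U=|C/\Phi|^2$. Then $|G|^2+U=|C|^2$ and $\int H\bar G=\|C\|^2$, so $\mathcal P_\theta(G)\le\sigma_{\mathrm x}^2-\|C\|^2+2\theta r$. ∎

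Rearrangement does not change $H(0)$. The right side of (5) therefore depends on the arrangement only through $r$, and it increases strictly with $r$. This leads to our first main result, proved in Section X.

**Theorem 2.** *Let*

$$S^*(z)=\frac{\sigma_\xi^2}{|1-az|^2}+\sigma_{\mathrm n}^2,\qquad 0<a<1,\quad\sigma_\xi^2>0,\quad\sigma_{\mathrm n}^2\ge0,\tag{6}$$

*and let $S$ be any rearrangement of $S^*$. Then, for each $D\in(0,\sigma_{\mathrm x}^2)$,*

$$R_c^{it}(S,D)\le R_c^{it}(S^*,D),$$

*with equality if and only if $S$ is a warping of $S^*$.*

The warping $z\mapsto-z$ extends the theorem to $-1<a<0$. For $\sigma_{\mathrm n}^2=0$, the right side equals $\frac12\ln(a^2+\sigma_\xi^2/D)$ [1, Theorem 3]. That expression is thus a sharp upper bound for all sources with this Shannon RDF.

**Corollary 1.** *Let $T$ be a measure-preserving map of $[0,\pi]$ to itself, not necessarily invertible, and write $S^T(e^{j\omega})=S(e^{jT(|\omega|)})$. The following are equivalent:*

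*i) $R_c^{it}(S^T,D)=R_c^{it}(S,D)$ for all $S$ and $D$.*

*ii) This equality holds for one PSD of the form (6) and one $D\in(0,\sigma_{\mathrm x}^2)$.*

*iii) There is a warping $\Theta$ such that $\cos T(\omega)=\operatorname{Re}\Theta(e^{j\omega})$ a.e.*

*Proof.* Clearly i) implies ii). The PSD (6) is a strictly monotone function of $\operatorname{Re}z$, so ii) implies iii) by Theorem 2. Every PSD is a function of $\operatorname{Re}z$, so iii) implies i) by Theorem 1. ∎

## V. The Hardest Arrangement at High Resolution

Theorem 2 suggests that the low-pass arrangement might always be the hardest. To test this, we find the first term of the high-resolution expansion that depends on the arrangement. Let $A=1/H$ be the whitening filter, let $A_0=A(0)$, and define

$$J(S)=\int|A|^2\operatorname{Re}A=\int e^{3u}\cos\tilde u,\qquad u=-\tfrac12\ln S.$$

**Lemma 3.** *Suppose $\ln S$ is bounded. Put $v_1=\int S^{-1}-A_0^2$ and $v_2=\int S^{-2}+A_0^4-2A_0J(S)$. As $D\to0$,*

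$$R_c^{it}(S,D)=\frac12\ln\frac1{A_0^2D}+\frac{v_1}2D+\Big(\frac{v_1^2}4-\frac{v_2}2\Big)D^2+O(D^3).$$

*In particular, for each rearrangement $S'$ of $S$,*

$$R_c^{it}(S,D)-R_c^{it}(S',D)=A_0\big(J(S)-J(S')\big)D^2+O(D^3).\tag{7}$$

The proof is in Section XI. Comparing arrangements at this order amounts to comparing values of $J$, and the outcome depends on the phase of the low-pass source.

**Theorem 3.** *Let $S^*$ be a low-pass PSD with $\ln S^*$ bounded, and let $H^*$ be its outer factor.*

*a) Suppose $|\arg H^*|\le\pi$ a.e. For each rearrangement $S$ that is not a warping of $S^*$, there is $c>0$ such that*

$$R_c^{it}(S^*,D)-R_c^{it}(S,D)=cD^2+O(D^3).$$

*b) Suppose $S^*$ is Hölder continuous and strictly decreasing on $[0,\pi]$, and $\max|\arg H^*|>\pi$. Then some rearrangement $S$ satisfies the same relation with $c<0$.*

The proof is in Section XII. Both $c$ and the remainder depend on $S$.

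## VI. When and by How Much the Arrangement Matters

### A. Two Levels

**Theorem 4.** *a) If $S$ takes at most two values, then all its rearrangements have the same causal RDF.*

*b) If $\ln S$ is bounded and its distribution has at least three points in its support, then $S$ has two rearrangements whose causal RDFs differ at all sufficiently small $D$.*

The proof is in Section XIII. By part a), the causal RDF of a multiband source with a common in-band level and a flat noise floor depends on the bands only through their total width.

### B. Three Levels

The rate loss always lies between $0$ and $0.5$ bits/sample [1], [4]. With three levels, a single Shannon RDF can be compatible with both extremes.

**Theorem 5.** *For every $\varepsilon>0$ there are three-valued PSDs $S$ and $S'$, with the same Shannon RDF $R(D)$, such that*

$$R_c^{it}(S',D)\le R(D)+\varepsilon\quad\text{for all }D>0,$$

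$$R_c^{it}(S,D_0)\ge R(D_0)+\tfrac12\ln2-\varepsilon\quad\text{for some }D_0>0.$$

The proof is in Section XIV.

**Remark 1.** The difference is also operational. The best rate of causal codes with shared dither lies between $R_c^{it}(D)$ and $\overline{R_c^{it}}(D)+\frac12\ln(2\pi e/12)$ [1, Sections II and VI-C]. By (4), for small $\varepsilon$ the best such rates for $S$ and $S'$ at distortion $D_0$ differ by more than $0.24$ bits/sample.

## VII. Examples

*A resonant source.* Apply the warping $\Theta=z(b-z)/(1-bz)$, $|b|<1$, to $H=1/(1-az)$. The result is the band-pass source with spectral factor

$$\frac{1-bz}{1-b(1+a)z+az^2},$$

whose PSD peaks at $\cos\omega=b$. By Theorem 1, its causal RDF is $\frac12\ln(a^2+1/D)$ for $D\le1/(1-a^2)$, whatever the centre frequency.

*Exchanging two bands.* Let $T$ exchange $[0,\pi/2)$ and $[\pi/2,\pi)$ by translation. Then $\cos T$ has a jump, so its conjugate function is unbounded and it cannot be the real part of an inner function. By Corollary 1 and Theorem 2, this exchange strictly lowers the causal RDF of every source (6) at every $D\in(0,\sigma_{\mathrm x}^2)$.

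*Repeated poles.* For $H^*=(1-az)^{-p}$ with $0<a<1$, we have $\max|\arg H^*|=p\arcsin a$. In the sense of Theorem 3, the low-pass arrangement is therefore the hardest for $p\le2$. For $p=3$ it is the hardest if and only if $a\le\sqrt3/2$.

## VIII. Conclusions

Causality reduces the symmetries of the Gaussian RDF from all measure-preserving maps of frequency to the all-pass warpings. This is enough symmetry to make the arrangement irrelevant for two-level PSDs, but with three levels the arrangement can account for almost the entire half-bit loss.

We identified the hardest arrangement at all distortions only for the sources (6). For general PSDs, Theorem 3 concerns high resolution only. It does not identify the hardest arrangement once the phase exceeds $\pi$.

## IX. Proof of Lemma 1

*Achievability.* Let $G\in\mathcal H^2$ and let $\mathrm u$ be a Gaussian stationary process, independent of the source, whose PSD $U$ is bounded away from zero. The process $\mathrm y=G\mathrm e+\mathrm u$ is jointly stationary with $\mathrm x$ and satisfies (1). Its MSE is $\|H-G\|^2+\int U$. Since $I(\mathrm x_1^k;\mathrm y_1^k)\le h(\mathrm y_1^k)-h(\mathrm u_1^k)$, its rate is at most $\frac12\int\ln(1+|G|^2/U)$.

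Let $\rho(D)$ be the infimum of this last expression subject to MSE at most $D$. In the variables $G$ and $S_{\mathrm y}=|G|^2+U$, the MSE is affine and the rate $-\frac12\int\ln(1-|G|^2/S_{\mathrm y})$ is convex. So $\rho$ is convex. It is also finite, non-increasing, and zero for $D>\sigma_{\mathrm x}^2$. We have

$$R_c^{it}\le\overline{R_c^{it}}\le\rho,\qquad \inf_{D>0}\{D+2\theta\rho(D)\}=\inf_G\mathcal P_\theta(G),\tag{8}$$

where the equality follows by minimizing pointwise over $U$.

*Converse.* Let $\mathrm y$ be admissible in Definition 1, with rate $R$, and let $Q\in\mathcal H^2_\perp$. The sample $(Q\mathrm e)(k)$ depends only on innovations after time $k$. By (1), it is independent of $(\mathrm x(k),\mathrm y(k))$. Hence $\mathrm y$ reproduces $(H+Q)\mathrm e$ with MSE at most $D+\|Q\|^2$.

Since $H\ne0$ a.e., there is a two-sided FIR filter $L$ with $\|LH-H-Q\|\le\varepsilon$. All but a bounded number of the first $k$ samples of $L\mathrm x$ are functions of $\mathrm x_1^k$. The data processing inequality and (2), applied to the source $L\mathrm x$, give

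$$\Big(\sqrt{D+\|Q\|^2}+\varepsilon\Big)^2+2\theta R\ge\int\psi_\theta(|LH|^2).$$

The function $\psi_\theta$ is Lipschitz, so letting $\varepsilon\to0$ yields

$$D+2\theta R_c^{it}(S,D)\ge\mathcal D_\theta(Q).\tag{9}$$

*Equality.* Put $\varphi_\theta(w)=|w|^2-\psi_\theta(|w|^2)$. By orthogonality, $\mathcal D_\theta(Q)=\sigma_{\mathrm x}^2-\int\varphi_\theta(H+Q)$. The function $\varphi_\theta$ is convex, grows quadratically, and has the Lipschitz gradient $2(1-\theta/|w|^2)^+w$. A maximizer $Q$ therefore exists. Its first-order condition says that $G=(1-\theta/|Z|^2)^+Z$ belongs to $\mathcal H^2$.

Choosing $U=\theta(1-\theta/|Z|^2)$ where $|Z|^2>\theta$, and using $\eta_\theta(0)=0$ elsewhere, we obtain pointwise

$$|Z-G|^2+\eta_\theta(|G|^2)\le\psi_\theta(|Z|^2).\tag{10}$$

Since $\|Z-G\|^2=\|H-G\|^2+\|Q\|^2$, this gives $\mathcal P_\theta(G)\le\mathcal D_\theta(Q)$. On the other hand, (8) and (9) give $\sup\mathcal D_\theta\le\inf\mathcal P_\theta$. This proves the first assertion and i).

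By (8) and the convexity of $\rho$, the supremum in (4) equals $\rho(D)$. By (9), it is at most $R_c^{it}(S,D)$. The fraction in (4) is an infimum of affine functions of $1/\theta$, again by (8). This proves ii).

If $D<\sigma_{\mathrm x}^2$, then $\rho(D)\ge R(D)>0$. So $\rho$ has a negative subgradient at $D$, and the supremum is attained at some $\theta$. Suppose that $\Lambda_\theta=\sigma_{\mathrm x}^2$. Then $|Z|^2\le\theta$ a.e. by (3), and the same $Q$ gives $\Lambda_{\theta-\varepsilon}\ge\sigma_{\mathrm x}^2-O(\varepsilon^2)$. For small $\varepsilon>0$, the fraction in (4) would be larger at $\theta-\varepsilon$ than at $\theta$. This contradiction proves iii). ∎

## X. Proof of Theorem 2

By Theorem 1, we may assume that $S$ is not a warping of $S^*$. Choose $\theta$ for the pair $(S,D)$ as in Lemma 1 iii). By (4), it suffices to prove

$$\Lambda_\theta(S)<\Lambda_\theta(S^*).\tag{11}$$

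This is immediate if $\Lambda_\theta(S^*)=\sigma_{\mathrm x}^2$, so assume $\Lambda_\theta(S^*)<\sigma_{\mathrm x}^2$. After scaling both PSDs, we may take $\theta=1$.

*The optimal channel for $S^*$.* The outer factor of (6) is a positive multiple of $(1-bz)/(1-az)$, with $0\le b<a$. Thus

$$H^*=d+\frac{c}{1-az},\qquad c>0,\quad d\ge0,$$

and $d=0$ exactly when $\sigma_{\mathrm n}^2=0$.

Let $Z=H^*+Q$ and $G$ be as in Lemma 1 i). Since $\Lambda_1(S^*)<\sigma_{\mathrm x}^2=\mathcal P_1(0)$, the function $G$ is not zero. So $\ln|G|$ is integrable and $|Z|>1$ a.e. Let $\Phi^*$ and $V^*$ be outer, with

$$|\Phi^*|=|Z|,\qquad |V^*|^2=|Z|^2-1=|G||Z|.$$

The function $B=V^*/\Phi^*$ is bounded and outer, and it is positive on $(-1,1)$.

Because $|G|=|V^*B|$, we have $G=IV^*B$ with $I$ inner. The identity $Z\bar G=|V^*|^2$ then gives $Z\bar B=IV^*$. Since $Q\bar B\in\mathcal H^2_\perp$, projection yields

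$$IV^*=[H^*\bar B]_+=dB(0)+\frac{cB(a)}{1-az}.\tag{12}$$

The right side has positive real part and is therefore outer. Hence $I=1$, and

$$V^*=\kappa(H^*-\gamma),\qquad \kappa=B(a),\qquad \gamma=d\Big(1-\frac{B(0)}{B(a)}\Big).$$

Apply Lemma 2 to $S^*$ with these parameters, and mark the resulting quantities with a star. By (12), $C^*=V^*$. By (3),

$$\Lambda_1(S^*)=\sigma_{\mathrm x}^2-\|V^*\|^2+2r^*.$$

So (5) holds with equality for $S^*$.

The right side of (12) has the form $c'(1-b'z)/(1-az)$ with $0\le b'<a$. Its modulus, and hence $|B|$, is strictly decreasing on $[0,\pi]$. So is the Poisson kernel $P_a$. Chebyshev's integral inequality gives

$$\ln B(a)=\int P_a\ln|B|>\int\ln|B|=\ln B(0).$$

Thus $\gamma>0$ if $d>0$, and $\gamma=0$ if $d=0$.

We now apply Lemma 2 to $S$, with the same $\kappa$ and $\gamma$. Since $H(0)=H^*(0)$, we have $\tau=\tau^*$.

*The case $d>0$.* The function $f(w)=\ln(1+\kappa^2|w-\gamma|^2)$ has Laplacian

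$$\Delta f(w)=\frac{4\kappa^2}{(1+\kappa^2|w-\gamma|^2)^2}.$$

As $\gamma>0$, its derivative with respect to $\arg w$ is negative for $0<\arg w<\pi$. Also $|\arg H^*|<\pi/2$. Lemma 5 of the Appendix, applied to $H$ and $H^*$, gives $r<r^*$. The right side of (5) increases strictly with $r$, so (11) follows.

*The case $d=0$.* Now $\tau=1$ and $r=r^*$, so (5) gives $\Lambda_1(S)\le\Lambda_1(S^*)$ and $\|C\|=\|C^*\|>0$. Suppose that $\Lambda_1(S)=\Lambda_1(S^*)$. Then the pair $G=CV/\Phi$, $U=|C/\Phi|^2$ used in Lemma 2 must attain the infimum defining $\eta_1(|G|^2)$ a.e. This requires $U(U+|G|^2)=|G|^2$, which means $|C|=|V|$.

The boundary values of both $\Phi$ and $\Phi^*$ therefore lie in the set

$$\big\{w:\ |w-e^{-r}|^2=\kappa^2(|w|^2-1)\big\}.$$

Such a set is a circle, a line, a point or empty. From $C^*=V^*$ we get $\Phi^*=e^{-r}+\kappa^2c/(1-az)$, a Möbius map of the unit disc onto a disc. The set must be the boundary of that disc.

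The function $\Phi$ is bounded and $\Phi(0)=\Phi^*(0)$. By the maximum principle, it maps the unit disc into the same disc. So $\Theta=(\Phi^*)^{-1}\circ\Phi$ is a warping, and

$$S=(|\Phi|^2-1)/\kappa^2=S^*\circ\Theta.$$

This contradicts our assumption and proves (11). ∎

## XI. Proof of Lemma 3

Both $A$ and $H$ are bounded, so the expansions below are uniform in $\omega$. We first show that

$$\frac{\Lambda_\theta(S)}\theta=1+\ln\frac1{A_0^2\theta}+v_1\theta-v_2\theta^2+O(\theta^3).\tag{13}$$

For the lower bound, take $Q=\theta(\bar A-A_0)$. Then $H+Q=H(1+\theta p)$, where $p=|A|^2-A_0A$. We have

$$\int p=v_1,\qquad\int p^2=v_2,\qquad\|Q\|^2=\theta^2v_1.$$

For small $\theta$, $|H+Q|^2>\theta$ a.e. Substituting $\int\ln|1+\theta p|^2=2v_1\theta-v_2\theta^2+O(\theta^3)$ into $\mathcal D_\theta(Q)/\theta$ gives the right side of (13).

For the upper bound, the choice $U=\theta(1-\theta/g)$ shows that

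$$\frac{\eta_\theta(g)}\theta\le1+\ln\frac g\theta+\frac\theta g-\frac{\theta^2}{g^2}+O\Big(\frac{\theta^3}{g^3}\Big).$$

Take $G=H-\theta A_0=H(1-\theta A_0A)$. Then $\|H-G\|^2=\theta^2A_0^2$, and

$$\int\ln|G|^2=-\ln A_0^2+2\ln(1-\theta A_0^2),$$

$$\int|G|^{-2}=\int S^{-1}+2\theta A_0J(S)+O(\theta^2),\qquad\int|G|^{-4}=\int S^{-2}+O(\theta).$$

These bound $\mathcal P_\theta(G)/\theta$ by the right side of (13).

Now put $\theta=De^t$. Uniformly for $|t|\le1$,

$$\frac{\Lambda_\theta(S)-D}\theta=\ln\frac1{A_0^2D}+(1-t-e^{-t})+v_1De^t-v_2D^2e^{2t}+O(D^3).$$

For small $D$, the values at $t=\pm1$ are below the value at $t=0$. By concavity in $1/\theta$, the supremum in (4) is attained in $|t|<1$. The explicit terms are maximized at $t=v_1D+O(D^2)$, where their sum is

$$\ln\frac1{A_0^2D}+v_1D+\Big(\frac{v_1^2}2-v_2\Big)D^2+O(D^3).$$

Dividing by two gives the expansion. Equation (7) follows because $A_0$, $\int S^{-1}$ and $\int S^{-2}$ are unchanged by rearrangement. ∎

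## XII. Proof of Theorem 3

*Part a).* Apply Lemma 5 of the Appendix to $1/H$ and $1/H^*$, with $f(w)=|w|^2\operatorname{Re}w$. Since $\Delta f=8\operatorname{Re}w$, it gives $J(S)<J(S^*)$. Now use (7).

*Part b).* By (7), it suffices to show that $S^*$ does not maximize $J$ among its rearrangements. Suppose that it does.

Let $\zeta(z)=-\ln H^*(-z)$. By Lemma 4 of the Appendix, $\zeta$ maps the disc conformally onto a domain $\Omega=\{x+jy:|y|<Y(x)\}$. The conjugate of a Hölder continuous function is continuous, so $\zeta$ is continuous on the closed disc. Its real part is strictly monotone on the upper semicircle. Hence $Y$ is continuous, tends to zero at both ends of $\Omega$, and has maximum greater than $\pi$.

Let $g$ be the complex-valued harmonic function on $\Omega$ with continuous boundary values $e^{3x+jy}$. It satisfies $g(\bar w)=\overline{g(w)}$. We claim that

$$\sin y\;\operatorname{Im}\big(e^{-jy}g(x+jy)\big)\le0\quad\text{on }\Omega.\tag{14}$$

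Fix $\varrho\in(0,1)$, write $p=\varrho e^{j\alpha}$, and define

$$u(\alpha,\beta)+j\phi(\alpha,\beta)=\zeta\Big(\frac{p+e^{j\beta}}{1+\bar pe^{j\beta}}\Big).$$

The argument of $\zeta$ is uniform on the circle when $(\alpha,\beta)$ is uniform. The displayed function is analytic in $e^{j\beta}$, and its mean over $\beta$ is $\zeta(p)$, which is analytic in $e^{j\alpha}$. Thus $u$ and $\phi$ are as in Lemma 6 of the Appendix, and $\iint e^{3u}\cos\phi=J(S^*)$.

For fixed $\alpha$, write $\zeta(p)=x+jy$. The mean of $e^{3u}\cos\phi$ over $\beta$ is $\operatorname{Re}g(x+jy)$. Replacing $u(\alpha,\beta)$ by $u(\alpha,-\beta)$ preserves its distribution and its mean over $\beta$, and changes $\phi(\alpha,\beta)$ to $2y-\phi(\alpha,-\beta)$. The mean of $e^{3u}\cos\phi$ over $\beta$ then changes by

$$\operatorname{Re}\big[(e^{-2jy}-1)g\big]=2\sin y\,\operatorname{Im}(e^{-jy}g).$$

If (14) failed, this change would be positive on a non-empty symmetric open set of $\alpha$, for some $\varrho$. Making the replacement on that set and applying Lemma 6 would give a rearrangement with larger $J$. This proves (14).

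Since $\sin y$ changes sign at $y=\pi$, (14) forces $h=\operatorname{Im}g$ to vanish on $\Omega\cap\{y=\pi\}$. By symmetry it also vanishes on the real axis. So $h=e^{3x}\sin y$ on the whole boundary of $\Omega_\pi=\Omega\cap\{0<y<\pi\}$. The function $e^{3x}\sin y$ is strictly subharmonic in $\Omega_\pi$, and therefore

$$h(x,y)>e^{3x}\sin y\quad\text{in }\Omega_\pi.\tag{15}$$

Choose $x$ with $\pi<Y(x)<2\pi$, and write $Y=Y(x)$. Schwarz reflection gives $h(x,\pi+t)=-h(x,\pi-t)$ for $0\le t<Y-\pi$. Letting $t\uparrow Y-\pi$ and using (15), we get

$$e^{3x}\sin Y=-h(x,2\pi-Y)<-e^{3x}\sin(2\pi-Y)=e^{3x}\sin Y,$$

a contradiction. ∎

## XIII. Proof of Theorem 4

*Part a).* The case of one value is trivial. Let $S$ take the values $s_1<s_2$, each on a set of positive measure. Then $\ln H$ maps the disc into the strip

$$\{w:\tfrac12\ln s_1<\operatorname{Re}w<\tfrac12\ln s_2\},$$

and its boundary values lie on the edges of the strip a.e.

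Let $\zeta$ be the conformal map of the disc onto this strip with $\zeta(0)=\ln H(0)$ and $\zeta'(0)>0$. It has real coefficients and depends only on the distribution of $S$. The function $\Theta=\zeta^{-1}\circ\ln H$ is a warping, and $S=|e^\zeta|^2\circ\Theta$. All rearrangements of $S$ are thus warpings of one PSD, and Theorem 1 applies.

*Part b).* By (7), it suffices to find two rearrangements with different values of $J$. Let $\nu$ be the distribution of $-\frac12\ln S$, and take points $x_1<x_2<x_3$ of its support. Choose $x\in(x_2,x_3)$ different from the mean of $\nu$.

For small $\delta>0$ and $i=1,2$, condition $\nu$ on the $\delta$-neighbourhood of $x_i$ and on that of $x_3$. Let $\nu_i$ be the mixture of these two laws that has mean $x$. Let $u_i$ be the even function with distribution $\nu_i$ that is non-increasing on $[0,\pi]$, and put $J_i=\int e^{3u_i}\cos\tilde u_i$.

As $\delta\to0$, $u_i$ converges boundedly and in $L^2$ to a function $u$ with values $x_i,x_3$ and mean $x$. For this function,

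$$e^{3u}=(e^{2x_i}+e^{2x_3})e^u-e^{2x_i+2x_3}e^{-u},\qquad\int e^{\pm u}\cos\tilde u=e^{\pm x}.$$

Consequently,

$$J_1-J_2\to(e^{2x_1}-e^{2x_2})(e^x-e^{2x_3-x})>0.$$

Fix $\delta$ so that $J_1\ne J_2$.

For small $\lambda>0$, we can write $\nu=\lambda\nu_1+\lambda\nu_2+(1-2\lambda)\nu_3$, where $\nu_3$ is a probability measure. Its mean $x'$ differs from $x$. Let $u_3$ be an even function with distribution $\nu_3$.

Let $m(\alpha)$ equal $x$ on $E=\{|\alpha|<2\pi\lambda\}$ and $x'$ elsewhere. Its conjugate $\tilde m$ is odd, continuous on $E$ and unbounded there. So $E$ can be split into symmetric sets $E_1,E_2$ of equal measure with

$$\int\mathbf 1_{E_1}\cos\tilde m\ne\int\mathbf 1_{E_2}\cos\tilde m.$$

Put $E_3=E^c$, and define $u(\alpha,\beta)=u_i(\beta)$ for $\alpha\in E_i$. This function has distribution $\nu$, and the phase in Lemma 6 is $\tilde m(\alpha)+\tilde u_i(\beta)$ on $E_i$. Each $\tilde u_i$ is odd, so exchanging $E_1$ and $E_2$ changes $\iint e^{3u}\cos\phi$ by

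$$(J_2-J_1)\int(\mathbf 1_{E_1}-\mathbf 1_{E_2})\cos\tilde m\ne0.$$

Lemma 6 now gives the two rearrangements. ∎

## XIV. Proof of Theorem 5

Define $L_\theta(S)=\big(\Lambda_\theta(S)-\int\psi_\theta(S)\big)/\theta$. By (2) and (4), the rate loss is at most $\frac12\sup_\theta L_\theta$ at every $D$. It is at least $\frac12L_1$ at $D_0=\int\min\{S,1\}$.

Suppose $\ln S$ is bounded, and let $F$ and $W$ be real polynomials in $z$ with $F(0)=0$. Taking $Q=\overline{F/H}$ and $G=WH$ in Lemma 1 gives

$$L_1(S)\ge\int\lambda(S,F),\qquad L_\theta(S)\le\int\mu(S/\theta,W),\tag{16}$$

where

$$\lambda(s,f)=\psi_1\Big(\frac{|s+f|^2}s\Big)-\frac{|f|^2}s-\psi_1(s),\qquad \mu(s,w)=s|1-w|^2+\eta_1(s|w|^2)-\psi_1(s).$$

These functions have the following properties.

- $\lambda$ is continuous for $s>0$, with $\lambda(s,0)=0$ and $\lambda(\frac12,\frac12)=\ln2$.
- $\lambda(s,f)\to0$ as $s\to\infty$, uniformly for bounded $f$.
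- $\mu$ is continuous for $s\ge0$, with $\mu(0,w)=0$.
- $\mu(s,w(s))\le0$ for $w(s)=(1-1/s)^+$, by (10).
- $\mu(s,1)\le\min\{1,1/s\}$, by the choice $U=1$.

*The spectra.* Let $\delta=1/m$ with $m\ge2$ an integer, and let $E$ be the arc $\{e^{j\omega}:|\omega|<\pi\delta\}$. For $0<s_0<\frac12<s_1$, define

$$\sigma(z_1,z_2)=\begin{cases}s_0,&z_1\in E,\\ s_1,&z_1\notin E,\ z_2\in E,\\ 1/2,&z_1\notin E,\ z_2\notin E,\end{cases}$$

and put $S(z)=\sigma(z,z^n)$ and $S'(z)=\sigma(z^n,z)$. Let $n$ be a multiple of $m$. Both PSDs then take the values $s_0,s_1,\frac12$ on fractions $\delta$, $\delta(1-\delta)$, $(1-\delta)^2$ of the circle. They are rearrangements of each other.

*The parameters.* By Runge's theorem, $1/z$ is a uniform limit of polynomials on the arc $E^c$. The arc is symmetric, so the polynomials can be taken real. Hence real polynomials vanishing at the origin approximate $1$ uniformly on $E^c$. Make the following choices in order.

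1. Choose such a polynomial $K_1$ with $\lambda(\frac12,\frac12K_1)\ge\ln2-\delta$ on $E^c$.
2. Choose $s_1$ so large that $\lambda(s_1,\frac12K_1)\ge-\delta$ on the whole circle.
3. Choose such a polynomial $K_2$ with $\mu(s,K_2w(s))\le\delta$ on $E^c$ for all $s\le s_1/\delta$.
4. Choose $s_0$ so small that $\mu(s,w)\le\delta$ whenever $s\le s_0/\delta$ and $|w|\le\max|K_2|$.

Let $\chi$ be a Fejér mean of $\mathbf 1_{E^c}$, so that $0\le\chi\le1$, and let $n$ exceed its degree. Then

$$F(z)=\tfrac12\chi(z)K_1(z^n),\qquad W_\theta(z)=K_2(z^n)\Big[\chi(z)\,w\Big(\frac1{2\theta}\Big)+(1-\chi(z))\,w\Big(\frac{s_1}\theta\Big)\Big]$$

are polynomials in $z$ that vanish at the origin.

*The estimates.* If $\chi$ were exactly $\mathbf 1_{E^c}$, choices 1 and 2 would give

$$\int\lambda(S,F)\ge(1-\delta)^2(\ln2-\delta)-\delta.$$

Choices 3 and 4 would give $\int\mu(S'/\theta,W_\theta)\le\delta$ for all $\theta\ge\delta$.

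The arguments of $\lambda$ and $\mu$ stay in compact sets that do not depend on $\chi$, $n$ or $\theta\ge\delta$. By uniform continuity, we can fix $\chi$ so close to $\mathbf 1_{E^c}$ in $L^1$ that each integral changes by at most $\delta$, for all $n$ and all $\theta\ge\delta$. We then fix $n$.

For $\theta<\delta$, use $W=1$ instead. This gives $L_\theta(S')\le\delta+2\theta\le3\delta$. Altogether, (16) yields

$$L_1(S)\ge(1-\delta)^2(\ln2-\delta)-2\delta,\qquad\sup_{\theta>0}L_\theta(S')\le3\delta.$$

Taking $m$ large completes the proof. ∎

## XV. Appendix

The first lemma is known; see [14], [15]. We include its short proof.

**Lemma 4.** *Let $u$ be bounded, even, non-constant and non-increasing on $[0,\pi]$. The analytic function $\zeta$ with boundary values $u+j\tilde u$ maps the disc conformally onto a domain of the form $\Omega=\{x+jy:|y|<Y(x)\}$.*

*Proof.* On each circle $|z|=\varrho\in(0,1)$, the Poisson integral $\operatorname{Re}\zeta$ has a negative angular derivative for $0<\omega<\pi$. By the Cauchy-Riemann equations, $\operatorname{Im}\zeta$ increases along each radius of the upper half-disc, so it is positive there.

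The image of the circle is therefore a Jordan curve made of a graph and its mirror image. By the argument principle, $\zeta$ maps $|z|<\varrho$ conformally onto the region between them. Let $\varrho\uparrow1$. ∎

**Lemma 5.** *Let $A$ and $A^*$ be outer filters such that $\ln|A|$ and $\ln|A^*|$ are bounded and have the same distribution. Suppose $|A^*|$ is monotone on $[0,\pi]$ and $|\arg A^*|\le\pi$ a.e. Let $f:\mathbb C\to\mathbb R$ be smooth, with $f(\bar w)=f(w)$ and*

$$\frac{\partial}{\partial t}(\Delta f)(\varrho e^{jt})<0\qquad(\varrho>0,\ 0<t<\pi).$$

*Then $\int f(A)\le\int f(A^*)$. Equality holds only if $A=A^*\circ\Theta$ for a warping $\Theta$.*

*Proof.* The constant case is trivial. Replacing $A^*(z)$ by $A^*(-z)$ if necessary, we may assume that $|A^*|$ is non-increasing. Let $\Omega$ be the domain of Lemma 4 for $\zeta=\ln A^*$. It is bounded and lies in $|y|<\pi$, so $A^*$ is univalent with image $e^\Omega$.

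Consider the subharmonic functions

$$N(w)=\int\ln|A-w|,\qquad N^*(w)=\int\ln|A^*-w|.$$

Their Laplacians are $2\pi$ times the distributions of the boundary values of $A$ and $A^*$. Since $A(0)=A^*(0)$, both functions equal $\ln|A(0)-w|$ for small and for large $|w|$. Hence

$$\int f(A)-\int f(A^*)=\frac1{2\pi}\iint_{\mathbb C}(N-N^*)\,\Delta f\;d\mathrm{area}.\tag{17}$$

We need two facts about $N-N^*$. First, the boundary values of $A^*$ lie outside $e^\Omega$. So $N^*$ is harmonic in $e^\Omega$, and $N-N^*$ is subharmonic there.

Second, a univalent function on the disc has no singular inner factor [19, Theorem 3.17]. For $w\notin e^\Omega$, the function $A^*-w$ is therefore outer, and Jensen's inequality gives

$$N^*(w)=\ln|A(0)-w|\le N(w).\tag{18}$$

The inequality is strict if $A$ takes the value $w$ in the disc.

Put $n(x,t)=(N-N^*)(e^{x+jt})$, which is even in $t$, and define

$$M(x,y)=\int_{-y}^{y}n(x,t)\,dt,\qquad0\le y\le\pi.$$

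This function is continuous, because $\int_{-y}^y\ln|w-e^{x+jt}|\,dt$ is jointly continuous in $(w,x,y)$. It vanishes at $y=0$. It also vanishes at $y=\pi$, because the last integral then equals $2\pi\max\{x,\ln|w|\}$, and $|A|$ and $|A^*|$ have the same distribution.

If $y\ge Y(x)$, then (18) gives

$$M(x,y)=-\int_{y<|t|\le\pi}n(x,t)\,dt\le0.$$

If $0<y<Y(x)$, the segment from $x-jy$ to $x+jy$ lies in $\Omega$. After mollifying $n$ near this segment, we have

$$\Delta M(x,y)=\int_{-y}^y\Delta n(x,t)\,dt\ge0.$$

So $M$ is subharmonic in $\Omega\cap\{y>0\}$ and non-positive on its boundary. By the maximum principle, $M\le0$ everywhere.

Write (17) in logarithmic coordinates and integrate by parts in $y$. Its right side becomes

$$-\frac1{2\pi}\int_{-\infty}^\infty\int_0^\pi M(x,y)\,e^{2x}\,\frac{\partial}{\partial y}(\Delta f)(e^{x+jy})\,dy\,dx\le0.$$

If equality holds, then $M\equiv0$, and so $N=N^*$ a.e. Subharmonic functions that agree a.e. agree everywhere. By (18), $A$ maps the disc into $e^\Omega$. Thus $\Theta=(A^*)^{-1}\circ A$ is an analytic self-map of the disc, with real coefficients and $\Theta(0)=0$. Taking Laplacians shows that $A$ and $A^*$ have the same boundary distribution. The boundary values of $A$ therefore lie outside $e^\Omega$ a.e., so $|\Theta|=1$ a.e. ∎

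The last lemma converts a pattern on two frequency scales into ordinary rearrangements. Here $\iint$ denotes the mean over $(\alpha,\beta)\in[-\pi,\pi]^2$.

**Lemma 6.** *Let $\ln S$ be bounded. Let $u(\alpha,\beta)=u(-\alpha,-\beta)$ have the same distribution as $-\frac12\ln S$, and let $m(\alpha)$ be its mean over $\beta$. Define $\phi(\alpha,\beta)$ as $\tilde m(\alpha)$ plus the conjugate function of $u(\alpha,\cdot)$ evaluated at $\beta$. Then there are rearrangements $S'$ of $S$ with $J(S')$ arbitrarily close to $\iint e^{3u}\cos\phi$.*

*Proof.* The map $u\mapsto\phi$ multiplies the Fourier coefficient of $e^{j(k\alpha+l\beta)}$ by $-j\operatorname{sgn}l$ if $l\ne0$, and by $-j\operatorname{sgn}k$ if $l=0$. It is a contraction in $L^2$. Let $p$ be a Fejér mean of $u$ within $\varepsilon$ of $u$ in $L^2$, and let $q$ be its image under this map.

The function $p_n(\omega)=p(\omega,n\omega)$ is even. For large $n$, its conjugate function is $q(\omega,n\omega)$, because $k+ln$ has the sign of $l$ for each of the finitely many terms with $l\ne0$. As $n\to\infty$, the pair $(\omega,n\omega)$ becomes uniformly distributed on the torus. Hence the joint distribution of $(p_n,\tilde p_n)$ tends to that of $(p,q)$.

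Arrange the values of $u$ on $[0,\pi]$ in the same order as those of $p_n$, and extend evenly. This gives a function $u_n$ with exactly the distribution of $u$. Its distance from $p_n$ is the $L^2$ distance between their quantile functions, which is at most $2\varepsilon$ for large $n$.

Conjugation is a contraction in $L^2$, and $e^{3x}\cos y$ is Lipschitz for bounded $x$. For large $n$, the rearrangement $S'=e^{-2u_n}$ therefore satisfies $J(S')=\iint e^{3u}\cos\phi+O(\varepsilon)$. ∎

## References

[1] M. S. Derpich and J. Østergaard, "Improved upper bounds to the causal quadratic rate-distortion function for Gaussian stationary sources," *IEEE Trans. Inf. Theory*, vol. 58, no. 5, pp. 3131–3152, 2012. arXiv:1001.4181.

[2] D. L. Neuhoff and R. K. Gilbert, "Causal source codes," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[3] M. S. Pinsker and A. K. Gorbunov, "Epsilon-entropy with delay for small mean-square reproduction error," *Probl. Inf. Transm.*, vol. 23, 1987.

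[4] R. Zamir, Y. Kochman, and U. Erez, "Achieving the Gaussian rate-distortion function by prediction," *IEEE Trans. Inf. Theory*, vol. 54, 2008. arXiv:0711.1766.

[5] T. Tanaka, K.-K. K. Kim, P. A. Parrilo, and S. K. Mitter, "Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs," *IEEE Trans. Autom. Control*, vol. 62, 2017. arXiv:1411.7632.

[6] M. S. Derpich, M. A. Guerrero, and J. Østergaard, "Stationarity in the realizations of the causal rate-distortion function for one-sided stationary sources," arXiv:1804.03784, 2018.

[7] T. Berger, *Rate Distortion Theory*. Prentice-Hall, 1971.

[8] A. G. Constantinides, "Spectral transformations for digital filters," *Proc. IEE*, vol. 117, 1970.

[9] C. T. Mullis and R. A. Roberts, "Roundoff noise in digital filters: Frequency transformations and invariants," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 24, 1976.

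[10] E. M. Stein and G. Weiss, "An extension of a theorem of Marcinkiewicz and some of its applications," *J. Math. Mech.*, vol. 8, 1959.

[11] M. C. Yovits and J. L. Jackson, "Linear filter optimization with game theory considerations," *IRE Nat. Conv. Rec.*, part 4, 1955.

[12] J. Snyders, "Error expressions for optimal linear filtering of stationary processes," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[13] A. Baernstein II, "Integral means, univalent functions and circular symmetrization," *Acta Math.*, vol. 133, 1974.

[14] A. Baernstein II, "Some sharp inequalities for conjugate functions," *Indiana Univ. Math. J.*, vol. 27, 1978.

[15] R. Gross, "A conformal Skorokhod embedding," *Electron. Commun. Probab.*, vol. 24, 2019. arXiv:1905.00852.

[16] M. Beiglböck, A. M. G. Cox, and M. Huesmann, "Optimal transport and Skorokhod embedding," *Invent. Math.*, vol. 208, 2017.

[17] D. B. Brown, J. E. Smith, and P. Sun, "Information relaxations and duality in stochastic dynamic programs," *Oper. Res.*, vol. 58, 2010.

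[18] Y.-H. Kim, "Feedback capacity of stationary Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010. arXiv:cs/0602091.

[19] P. L. Duren, *Theory of $H^p$ Spaces*. Academic Press, 1970.
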